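\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\title{The Precision Cost of Changing One Value\\
in a Nearest-Neighbor Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits per coordinate it takes to repair a nearest-neighbor
representation on $\cube$ when one value of the function changes.
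Redina repairs $d$ changes to a representation with $m$ rational anchors
using $m+3d$ anchors, with a bit length that depends on the common
denominator of each original anchor, and asks whether this dependence can
be removed. It cannot. With $R$ denoting the original bit length, we prove
three bounds.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For large $n$ and every even $m$ with $C\log n\le m\le n^{1/9}$,
where $C$ is an absolute constant, there is a representation with $m$
anchors and $R=O(\log n)$ for which one change forces $\Omega(m)$ bits in
every rational representation with at most $1.001m$ anchors. The bit
length can thus rise from $O(\log n)$ to $\Omega(n^{1/9})$.
\item After one change, $m+3$ anchors with $O(mR+\log(n+1))$ bits always
suffice. The bit bound in (i) is therefore optimal up to a factor
$O(\log n)$.
\item After one change, $16m+1$ anchors with $O(R+\log(n+1))$ bits always
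suffice. The size bound in (i) is therefore optimal up to a constant
factor. After $d\ge1$ changes, $ndm+d$ anchors give the same bit length.
\end{enumerate}
\end{abstract}

\noindent\textbf{Keywords:} Boolean functions, nearest-neighbor
representations, local modifications, resolution, lower bounds.

\section{Introduction}

A nearest-neighbor (NN) representation stores a Boolean function as a list
of labeled points, called anchors. Its cost has two parts: the number of
anchors, and their resolution, which is the largest bit length of a
coordinate. If one value of the function turns out to be wrong, two more
anchors can correct it~\cite[Theorem~5]{Redina}. Must the coordinates
become much longer in the process?

Short fractions with unrelated denominators can have an exponentially
small sum. An input may therefore be classified with an exponentially
small margin even when every coordinate has $O(\log n)$ bits, and a repair
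has to respect all such margins. We show that this obstacle is real for
repairs that add few anchors. For a single change, it disappears once the
number of anchors may grow by a sufficiently large constant factor.

\paragraph{Related work.}
The systematic study of NN representations of Boolean functions is due to
Hajnal, Liu, and Tur\'an~\cite{HLT}. DiCicco, Podolskii, and
Reichman~\cite{DPR} relate the model to min-plus threshold functions and
circuits. Anthony~\cite{Anthony} gives stronger counting bounds on the
number of anchors and exact results for Boolean anchors.

Resolution was studied by Kilic, Sima, and Bruck~\cite{KSB23,KSB24}. They
show that equality, comparison and odd-max-bit have logarithmic resolution
when polynomially many anchors are allowed. These trade-offs concern
particular functions, rather than the cost of passing to a nearby one.

The closest work is that of Redina~\cite{Redina}. Let $A$ consist of $m$
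rational anchors of resolution $R$, and let $\Delta(A)\le nR$ be the
largest bit length of the least common denominator of one anchor.
By~\cite[Theorem~14]{Redina}, any $d$ values can be changed using $m+3d$
anchors of resolution
\[
O\bigl(R+\Delta(A)+\log(n+1)\bigr).
\]
Section~7 of that paper asks whether the term $\Delta(A)$ can be removed.
We know of no earlier lower bound on the resolution needed for a local
modification.

\paragraph{Our results.}
Theorem~\ref{thm:lower} answers this question negatively, already for
$d=1$. For large $n$ and even $m$ with $C\log n\le m\le n^{1/9}$, it gives
a function with $m$ anchors of resolution $O(\log n)$. After one change,
\[
\text{size}\le1.001m\quad\Longrightarrow\quad\text{resolution}=\Omega(m).
\]
This holds for all rational representations of the new function. They need
not reuse any anchor or have a common denominator.
Theorem~\ref{thm:upper} shows that the two parameters are tight up to a
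constant factor and a logarithmic factor, respectively.

The lower bound is a rigidity argument. Our example has $m/2$ anchors of
each label, and every oppositely labeled pair has a boundary that passes
exponentially close to many inputs. In any small representation of low
resolution, each boundary needs its own pair of anchors. There are hardly
any pairs to spare, so most of the anchors form a scaled and translated
copy of the original ones. An arithmetic argument shows that the only such
copy of low resolution is the original. Finally, one particular anchor
must survive, and it prevents the change.

Chinese remaindering is a familiar tool for threshold
functions~\cite{GHR}; we use it to obtain small margins from short
coordinates. The arithmetic step rests on inequalities of Weyl and Esseen.
In the upper bounds, Lemma~\ref{lem:inward} is an NN version of Redina's
min-plus correction~\cite[Theorem~9]{Redina}. The $16m+1$ construction
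adapts the idea of~\cite{DPR} of adjusting constant terms by an extra
coordinate.

Section~\ref{sec:example} constructs the example, and
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper}
gives the upper bounds, and Section~\ref{sec:further} draws consequences.
The arithmetic estimate is proved in Appendix~\ref{app:arith}.

\paragraph{AI methodology.}
This manuscript, including its proofs, was produced by an AI system. The
proofs have not been formally verified.

\section{Preliminaries}

An \emph{NN representation} of $f:\cube\to\{0,1\}$ is a finite nonempty set
of anchors in $\R^n$, labeled $0$ or $1$, such that every anchor nearest to
an input $x$ has label $f(x)$. Distances are Euclidean. Put
\[
\ell_u(x)=\ip{u}{x}-\tfrac12\norm{u}^2 .
\]
The anchors nearest to $x$ are those that maximize $\ell_u(x)$.

As in~\cite{Redina}, the \emph{resolution} of a reduced fraction $p/q$ with
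$q>0$ is $\lceil\log(1+\max\{|p|,q\})\rceil$. The resolution of a vector or
a representation is the maximum over its coordinates. A nonzero number of
resolution at most $R$ has absolute value between $2^{-R}$ and $2^R$. A
fixed number of arithmetic operations on such numbers gives resolution
$O(R)$.

Logarithms have base two, and implicit constants are absolute. We write
$[n]=\{1,\ldots,n\}$, $\one_S$ for the indicator vector of $S$, and
$\one=\one_{[n]}$. The number of ones of an input $x$ in $S$ is
$|x\cap S|$.

\section{A rigid representation}\label{sec:example}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_0>0$, $C$ and $n_0$ with the following
property. Let $n\ge n_0$, and let $m$ be even with
$C\log n\le m\le n^{1/9}$. Then there are $f,g:\cube\to\{0,1\}$, differing
only at $0^n$, such that
\begin{enumerate}[(i)]
\item $f$ has a representation with $m$ anchors and resolution $O(\log n)$;
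\item every rational representation of $g$ with at most $1.001m$ anchors
has resolution greater than $c_0m$.
\end{enumerate}
\end{theorem}

In this section, the next one and the appendix, $n$ is large, $m$ is as in
the theorem, and $k=m/2$.

\subsection{The anchors}

Let $\lambda\ge1$ be the absolute constant in Weyl's inequality, as stated
in Appendix~\ref{app:arith}. Put
\begin{gather*}
L=\lceil(2\lambda+8)\log n\rceil,\qquad G=256(L+1)+1,\qquad
r=\lfloor n/G\rfloor,\\
N=\lfloor r/m\rfloor,\qquad \gamma=\frac1{80Gm},\qquad D=\frac3\gamma .
\end{gather*}
Then $G=O(\log n)$ and $n\le4GmN$, so $2\gamma n\le N/10$.

Split $[n]$ into $r$ \emph{blocks} with sizes in $[G,2G)$. In each block,
mark $128$ disjoint \emph{slots} of $2(L+1)$ coordinates, numbered by the
residues modulo $128$. Mark one further coordinate as the \emph{switch} of
the block. Choose pairwise disjoint \emph{switch sets}
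$I_1,\ldots,I_{k-1},S_1,\ldots,S_k$ of $N$ switches each, and put
$I_0=\varnothing$.

We define random vectors $w_1,\ldots,w_k$. Independently for each $j$ and
each block, choose a uniformly random prime $p$ between $2^L$ and
$2^{L+1}$. In this block, $w_j$ has the following entries.
\begin{itemize}
\item Slot $j\bmod128$ holds two copies of $\gamma2^s/p$ for each
$0\le s\le L$. We call it a \emph{ladder} of $w_j$.
\item If the switch belongs to $S_j$, its entry is $3$.
\item Every other entry is $\gamma\nu/p$, for an independent uniform
$\nu\in[p]$.
\end{itemize}
Coordinates of the first two kinds are the \emph{fixed} coordinates of
$w_j$, and the others are its \emph{random} coordinates. If
$j\not\equiv j'\pmod{128}$, then $w_j$ and $w_{j'}$ have no fixed
coordinate in common. By binary expansion, every number $\gamma\nu/p$ with
$0\le\nu\le p$, including $\gamma$, is a subset sum of the ladder.

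The set $A$ consists of the anchors
\[
a_i=-\one+3\cdot\one_{I_i}\quad(0\le i<k,\ \text{label }0),\qquad
b_j=-\one+w_j\quad(1\le j\le k,\ \text{label }1).
\]
They have resolution $O(\log n)$. Since
$\ell_{a_0+w}(x)-\ell_{a_0}(x)=\sum_l w_l(x_l+1-w_l/2)$, every input $x$
satisfies
\begin{equation}\label{eq:coarse}
\begin{aligned}
\ell_{a_i}(x)-\ell_{a_0}(x)&=3\bigl(|x\cap I_i|-N/2\bigr)&&(i\ne0),\\
\ell_{b_j}(x)-\ell_{a_0}(x)&\in3\bigl(|x\cap S_j|-N/2\bigr)+[0,N/10].
\end{aligned}
\end{equation}
We call each of the $k^2$ index pairs $(i,j)$ a \emph{boundary}, and write
\[
V_{ij}=\ell_{b_j}-\ell_{a_i},\qquad w_{ij}=b_j-a_i .
\]

\begin{lemma}[Choice of the anchors]\label{lem:arith}
There is an absolute constant $c_1\in(0,1)$ such that, if $C\ge1/c_1$, the
vectors $w_j$ can be chosen with the following properties.
\begin{enumerate}[(a)]
\item For each $j$, the $r$ primes used in $w_j$ are distinct.
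\item $V_{ij}(x)\ne0$ for every boundary and every input.
\item Let $v\in\Q^n$ and a rational $t>0$ have resolution at most $c_1m$.
If the numbers
\[
\Psi_j=t\ip{v}{w_j}+\tfrac12(t^2-t)\norm{w_j}^2
\]
lie in one interval of length $n^{-r}$ for at least $k/2$ indices $j$, then
$v=0$ and $t=1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:arith}. Fix such a choice. By (b), $A$
represents a function $f$. By~\eqref{eq:coarse}, $\ell_{a_0}(0^n)$ exceeds
$\ell_u(0^n)$ by more than $N$ for every other $u\in A$, so $f(0^n)=0$. Let
$g(0^n)=1$, and let $g=f$ elsewhere.

\subsection{Linear relations}

For a set $E$ of blocks, a statement holds \emph{off $E$} if it holds after
the coordinates in those blocks are deleted. Call $E$ \emph{small} if
$|E|\le N/100$.

\begin{lemma}[Independence]\label{lem:indep}
Off any small set, the vectors $u-a_0$ with $u\in A\setminus\{a_0\}$ are
linearly independent. In particular, the vectors $w_{ij}$ of two different
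boundaries are linearly independent there.
\end{lemma}

\begin{proof}
Choose one remaining coordinate from each switch set. On these coordinates
the $m-1$ vectors form a matrix with diagonal entries $3$ and other entries
in $[0,\gamma]$. It is strictly diagonally dominant.
\end{proof}

A \emph{move} for the boundary $(i,j)$ is a vector $z\in\{-1,0,1\}^n$ that
is supported on at most $D+1$ blocks and satisfies $\ip{w_{ij}}{z}=0$.

\begin{lemma}[Moves determine the direction]\label{lem:moves}
Let $E$ be small. If $h\in\R^n$ is orthogonal to all moves for $(i,j)$ that
avoid $E$, then $h$ is a real multiple of $w_{ij}$ off $E$.
\end{lemma}

\begin{proof}
The vectors $w_{ij}$ and $w_j$ agree on ladders. Within a ladder, the two
copies of an entry balance each other, and together they balance the next
entry. These moves give $h=tw_{ij}$ on each ladder outside $E$, where $t$
may depend on the block. Balancing subsets of sum $\gamma$ in two ladders
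shows that it does not.

Every other entry of $w_{ij}$ is $3$, $\gamma\nu/p$ or $\gamma\nu/p-3$. As
$3=D\gamma$, it is balanced by a subset of the ladder in its own block and
by subsets of sum $\gamma$ in at most $D$ other ladders outside $E$. Hence
$h=tw_{ij}$ at that coordinate too.
\end{proof}

\section{Resolution of the modified function}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}(ii). Suppose that $B$ represents $g$,
has $M\le1.001m$ anchors, and has resolution at most $\rho=c_0m$. We take
$c_0$ sufficiently small relative to $c_1$, and $C=1/c_0$. Then
$\log n\le\rho\le m$, and $A$ has resolution $O(\rho)$. Put
\[
\eps=n^{-2r},\qquad Q=m^2,\qquad T=Q^2(D+1),\qquad Z=\lceil\sqrt n\,\rceil .
\]
Since $r\ge\rho$ and $n$ is large, a number of resolution $O(\rho)$ and
absolute value at most $n^{-r}$ is zero. Also $QT=O(m^7G)$,
$N\ge n/(4Gm)$ and $m\le n^{1/9}$, so
\begin{equation}\label{eq:budget}
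101(Q+1)T+Z\le N/100 .
\end{equation}
A \emph{pair} is a couple $(\alpha,\beta)$ of anchors of $B$, where
$\alpha$ has label $0$ and $\beta$ has label $1$. There are at most $Q$
pairs.

\subsection{Inputs close to a boundary}

The representation $B$ may treat a few coordinates in a special way, for
instance by splitting a cell according to their values. We first set these
coordinates aside.

\begin{lemma}[Exceptional blocks]\label{lem:J}
There is a set $J$ of at most $101QT$ blocks with the following property.
For every pair and every boundary, if $\beta-\alpha$ is a multiple of
$w_{ij}$ off $J\cup E$ for some set $E$ of at most $101T$ blocks, then it
is a multiple of $w_{ij}$ off $J$.
\end{lemma}

\begin{proof}
Start with $J=\varnothing$, and add $E$ to $J$ whenever the property fails.
Suppose a pair has caused an addition, so that $\beta-\alpha=tw_{ij}$ off
$J$ from then on. If it is later a multiple of a different $w_{i'j'}$ off
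$J\cup E$, Lemma~\ref{lem:indep} gives $t=0$. Then it is already a multiple
of $w_{i'j'}$ off $J$. Thus each pair causes at most one addition.
By~\eqref{eq:budget}, all the sets involved are small.
\end{proof}

A pair \emph{serves} $(i,j)$ with \emph{factor} $t$ if $t>0$ and
$\beta-\alpha=tw_{ij}$ off $J$. By Lemma~\ref{lem:indep}, a pair serves at
most one boundary. A coordinate of $S_j$ outside $J$ gives
$t=(\beta_l-\alpha_l)/3$. So $t$ has resolution $O(\rho)$, and
$2t\eps\le n^{-r}$.

Call an input \emph{sparse} if it has at most $N/4$ ones in each switch
set.

\begin{lemma}[Test inputs]\label{lem:test}
Let $(i,j)$ be a boundary, $\xi$ a sparse input, and $F$ a set of at most
$100T$ blocks. There are inputs $x^+$ and $x^-$ with the following
properties.
\begin{enumerate}[(a)]
\item Each agrees with $\xi$ on $J\cup F$. Each differs from $\xi$ only on
$I_i$, on the fixed coordinates of $w_j$, and in at most $T$ further
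blocks.
\item We have $0<V_{ij}(x^+)\le\eps$ and $-\eps\le V_{ij}(x^-)<0$. At both
inputs, $\ell_u\le\ell_{a_i}-1$ for all $u\in A\setminus\{a_i,b_j\}$.
\item Every anchor of $B$ nearest to $x^+$ is the member $\beta$ of a pair
serving $(i,j)$. Every anchor of $B$ nearest to $x^-$ is the member
$\alpha$ of such a pair.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a pair \emph{irregular} if $\beta-\alpha$ is not a multiple of
$w_{ij}$ off $J$.

\emph{Moves for the irregular pairs.}
For each irregular pair, choose $Q$ moves $z$ with
$\ip{\beta-\alpha}{z}>0$. Choose them so that all the moves use pairwise
disjoint sets of blocks outside $J\cup F$. They use at most $T$ blocks in
total, so Lemmas~\ref{lem:moves} and~\ref{lem:J} allow a greedy choice.
Each inner product is a signed sum of at most $4G(D+1)$ coordinates of
anchors of $B$. It therefore exceeds
\[
\delta=2^{-4G(D+1)\rho}.
\]

\emph{A step that $B$ can hardly detect.}
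Take $Z$ unused blocks outside $J\cup F$, and in each take a ladder
coordinate with entry $\gamma/p$. Map each subset $Y$ of these coordinates
to the point $(\ip{u}{\one_Y})_{u\in B}$ of $[-Z2^\rho,Z2^\rho]^M$. This
box is covered by $(9Z2^\rho/\delta)^M=2^{O(m^3G^2)}<2^Z$ cubes of side
$\delta/4$. Two subsets land in the same cube. Their difference is a
nonzero vector $\zeta\in\{-1,0,1\}^n$ with
\begin{equation}\label{eq:zeta}
|\ip{\beta-\alpha}{\zeta}|\le\delta/2\quad\text{for every pair.}
\end{equation}
The primes are distinct, so $\ip{w_{ij}}{\zeta}\ne0$. After a possible
change of sign,
\[
\eps<\gamma2^{-(L+1)Z}\le\ip{w_{ij}}{\zeta}\le1 .
\]

\emph{Reaching the boundary.}
Start from $x=\xi$. Set $x_l=0$ where $\zeta$ or a chosen move equals $1$,
and $x_l=1$ where one of them equals $-1$. Any collection of these vectors
can now be added to $x$ without leaving the cube. Call the unused blocks
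outside $J\cup F$ \emph{free}. By~\eqref{eq:budget}, at most $N/100$ blocks
are not free.

In the free blocks, set the fixed coordinates of $w_j$ to zero. If $i\ne0$,
set exactly $\lceil3N/4\rceil$ of the free switches of $I_i$ to one and its
other free switches to zero. By~\eqref{eq:coarse}, $V_{ij}(x)$ now lies in
$[-2.3N,-1.3N]$.

Let $P$ be the product of the primes of $w_j$ in $\lceil r/2\rceil$ free
blocks, so that $\gamma/P\le\eps$. We have $\gamma r\le N$. By the Chinese
remainder theorem, every multiple of $\gamma/P$ in $[N,2.4N]$ can be
written as
\[
\gamma\sum_{p\mid P}\frac{\nu_p}{p}+\gamma s+3s',
\qquad 0\le\nu_p<p,\quad 0\le s<D,\quad 0\le s'\le0.8N,
\]
with integers $\nu_p,s,s'$. We can increase $V_{ij}(x)$ by this amount,
using the ladders of those blocks, the ladders of $s$ other free blocks,
and $s'$ free switches of $S_j$. Since $V_{ij}$ never vanishes on the cube,
we can arrange either
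\[
-\eps\le V_{ij}(x)<0\qquad\text{or}\qquad0<V_{ij}(x+\zeta)\le\eps .
\]
In both cases $-1\le V_{ij}(x)<0<V_{ij}(x+\zeta)\le1$. We carry out the
last step separately in the two cases. It produces $x^-=x$ in the first
case and $x^+=x+\zeta$ in the second.

\emph{Avoiding the irregular pairs.}
Independently for each irregular pair, choose a uniform number in
$\{0,\ldots,Q\}$ and add that many of its moves to $x$, in a fixed order.
This does not change $V_{ij}(x)$. Fix an irregular pair and condition on
the choices for the others. The $Q+1$ possible values of
$(\ell_\beta-\ell_\alpha)(x)$ are more than $\delta$ apart, so at most one
lies in $[-\delta/2,0]$. By the union bound, we can fix the choices so that
no irregular pair has its value in this interval.

Property (a) holds by construction. At $x$ and at $x+\zeta$, every switch
set other than $I_i$ and $S_j$ has at most $N/4+T\le0.26N$ ones. If
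$i\ne0$, the set $I_i$ has at least $3N/4$ ones. Thus~\eqref{eq:coarse}
gives $\ell_u\le\ell_{a_i}-1$ at both inputs for all
$u\in A\setminus\{a_i,b_j\}$, which proves (b). Neither input is $0^n$,
where $a_0$ leads by more than $N$. Hence $g(x)=0$ and $g(x+\zeta)=1$.

Let $\alpha\in B$ be nearest to $x$, let $\beta\in B$ be nearest to
$x+\zeta$, and put $h=\ell_\beta-\ell_\alpha$. Then $h(x)<0<h(x+\zeta)$,
so~\eqref{eq:zeta} gives $h(x)\in[-\delta/2,0]$. The pair is therefore not
irregular, and $\beta-\alpha=tw_{ij}$ off $J$. As $\zeta$ avoids $J$, we
have $t\ip{w_{ij}}{\zeta}=h(x+\zeta)-h(x)>0$. So $t>0$, which proves (c).
\end{proof}

In particular, every boundary is served by some pair. The next lemma
recovers information on the exceptional blocks.

\begin{lemma}[Position of a boundary]\label{lem:offset}
Suppose that all pairs serving $(i,j)$ have the same member $\beta$ and the
same factor $t$. Let $\mathcal C$ be the set of their members $\alpha$.
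Then every input $x$ satisfies
\[
\Bigl|\ell_\beta(x)-\max_{\alpha\in\mathcal C}\ell_\alpha(x)-tV_{ij}(x)\Bigr|
\le t\eps .
\]
\end{lemma}

\begin{proof}
The expression inside the absolute value depends only on the coordinates in
$J$. Apply Lemma~\ref{lem:test} with $F=\varnothing$ to the sparse input
that equals $x$ on $J$ and zero elsewhere. At $x^+$ the anchor $\beta$ is
nearest, so the expression exceeds $-tV_{ij}(x^+)\ge-t\eps$. At $x^-$ a
member of $\mathcal C$ is nearest, so the expression is less than
$-tV_{ij}(x^-)\le t\eps$.
\end{proof}

\subsection{Most anchors are retained}

\begin{lemma}[Rigidity]\label{lem:rigid}
All but at most $k/20$ anchors of $B$ belong to $A$, with the same labels.
\end{lemma}

\begin{proof}
Let $B$ have $M_0$ anchors of label $0$ and $M_1$ of label $1$. Different
boundaries are served by different pairs, so
\[
k^2\le M_0M_1\le(1.001k)^2,\qquad M\ge2k .
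\]
At least $2k^2-M_0M_1$ boundaries are served by exactly one pair. Take
these pairs as the edges of a bipartite graph on $B$. At most
$2(M_0M_1-k^2)\le\eta M_0M_1$ pairs are not edges, where $\eta=1/250$.

Let $(\alpha,\beta)$ be an edge with boundary $(i,j)$ and factor $t$. Apply
Lemma~\ref{lem:offset} at $0^n$ and at the unit vectors. Every coordinate
of $\beta-\alpha-tw_{ij}$ has absolute value at most $2t\eps$ and
resolution $O(\rho)$. Hence, on all $n$ coordinates,
\begin{equation}\label{eq:edge}
\beta-\alpha=t(b_j-a_i).
\end{equation}

\emph{Four-cycles.}
Fewer than half of the vertices on either side miss more than a $2\eta$
fraction of the opposite side. So there is an edge $(\alpha^*,\beta^*)$
whose ends each miss at most this fraction. Let it have boundary
$(i^*,j^*)$ and factor $t$. On each side, all but a $5\eta$ fraction of the
vertices are adjacent to an end of this edge and miss at most a third of
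the opposite side. Both sides have at least $k/3$ vertices, so each such
vertex lies on a four-cycle through the edge. Thus at least $0.98M$
vertices lie on these cycles.

Consider such a cycle $\alpha^*,\beta^*,\alpha,\beta$, and let $(i,j)$ be
the boundary of $(\alpha,\beta)$. Substitute~\eqref{eq:edge} into
\[
(\beta^*-\alpha^*)+(\beta-\alpha)=(\beta-\alpha^*)+(\beta^*-\alpha).
\]
The four boundaries are distinct, their factors are positive, and $A$ is
affinely independent. Comparing coefficients shows that $i\ne i^*$ and
$j\ne j^*$, that the two boundaries on the right are $(i^*,j)$ and
$(i,j^*)$ in some order, and that all four factors equal $t$.

Suppose $(\alpha,\beta^*)$ had boundary $(i^*,j)$. Take a test input $x^+$
for $(i^*,j^*)$. Its nearest anchor is $\beta^*$, and
$V_{i^*j}(x^+)\le-1$. But Lemma~\ref{lem:offset} for $(i^*,j)$ gives
$\ell_{\beta^*}(x^+)-\ell_\alpha(x^+)\le t(\eps-1)<0$, a contradiction.
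Therefore $(\alpha^*,\beta)$ has boundary $(i^*,j)$, and $(\alpha,\beta^*)$
has boundary $(i,j^*)$.

Define $v$ by $\alpha^*=a_0+v+t(a_{i^*}-a_0)$. By~\eqref{eq:edge}, every
vertex on these cycles is the image of an anchor of $A$, with the same
label, under the map
\[
u\longmapsto a_0+v+t(u-a_0).
\]

\emph{The map is the identity.}
At least $0.98M-k\ge0.96k$ of these vertices have label $1$. Each has the
form $\beta=a_0+v+tw_j$, and $(\alpha^*,\beta)$ is an edge with boundary
$(i^*,j)$. By Lemma~\ref{lem:offset} at $0^n$, the number
\[
\ell_\beta(0^n)-t\ell_{b_j}(0^n)
=\tfrac t2\norm{a_0}^2-\tfrac12\norm{a_0+v}^2-\Psi_j
\]
is within $t\eps$ of $\ell_{\alpha^*}(0^n)-t\ell_{a_{i^*}}(0^n)$. These
$\Psi_j$ therefore lie in an interval of length $2t\eps\le n^{-r}$. The
resolution of $v$ and $t$ is $O(\rho)$, which is at most $c_1m$ by the
choice of $c_0$. Lemma~\ref{lem:arith}(c) gives $v=0$ and $t=1$. Finally,
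$0.02M\le k/20$.
\end{proof}

\subsection{The changed input}

Lemma~\ref{lem:rigid} still allows $B$ to replace $a_0$ by many new
anchors. We show that $a_0$ is retained as well. Call an index $j$
\emph{clean} if every pair serving $(0,j)$ has $\beta=b_j$ and factor $1$.

\begin{lemma}[The anchor $a_0$ is retained]\label{lem:clean}
At least $0.85k$ indices are clean, and $a_0$ is an anchor of $B$ with
label $0$.
\end{lemma}

\begin{proof}
Let $X$ consist of the anchors of $B$ that do not belong to $A$ with the
same label. For each index $j$ that is not clean, choose a pair witnessing
this. It satisfies $\beta-\alpha=tw_j$ with $t>0$. Here and in the
following three cases we work off $J$ and use Lemma~\ref{lem:indep}.

If neither member is in $X$, independence forces $\alpha=a_0$, $\beta=b_j$
and $t=1$, so the pair is not a witness. If both are in $X$, then $w_j$
lies in the span of $X$, which happens for at most $|X|$ indices. If
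exactly one is in $X$, that member equals
\[
a_0+(a_i-a_0)+tw_j\qquad\text{or}\qquad a_0+w_{j'}-tw_j,
\]
where $(j',t)\ne(j,1)$. After subtracting $a_0$, its unique expansion in
the vectors $u-a_0$ has at most two nonzero coefficients, and the
coefficient of $w_j$ is one of them. Each member of $X$ thus accounts for
at most two such indices. In all, at most $3|X|\le0.15k$ indices are not
clean.

Apply Lemma~\ref{lem:offset} to $(0,j)$ for a clean $j$. Since
$\ell_{b_j}-V_{0j}=\ell_{a_0}$, the function
$\max_{\alpha\in\mathcal C}\ell_\alpha$ is within $\eps$ of $\ell_{a_0}$ on
the cube. Let $\alpha$ attain this maximum at $0^n$. Evaluation at $0^n$
and at the unit vectors gives
\[
\norm{\alpha}^2\le n+2\eps,\qquad\alpha_l\le-1+2\eps\quad(l\in[n]).
\]
Each $\alpha_l+1$ is zero or has absolute value at least $2^{-\rho}>2\eps$.
The second inequality therefore gives $\alpha_l\le-1$ for every $l$, and
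the first then gives $\alpha=-\one=a_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (i) was shown in Section~\ref{sec:example}. For (ii), let $c\in B$ be
nearest to $0^n$. It has label $1$, so Lemma~\ref{lem:clean} gives
$\ell_c(0^n)>\ell_{a_0}(0^n)$. For $u=c-a_0$ this says
$2\sum_lu_l>\norm{u}^2$. Define the \emph{mass} of a set of coordinates as
the sum of $|u_l|$ over it. The total mass $\mu$ is at least $2^{-\rho}$,
and the positive entries carry more than $\mu/2$.

In each switch set, select the $\lfloor N/4\rfloor$ largest positive
entries, or all of them if there are fewer. Outside the switch sets, select
all positive entries. The indicator $\xi$ of the selection is sparse, and
$\ip{u}{\xi}\ge\mu/10$.

Let $F$ consist of the $100T$ blocks of largest mass. Any $T$ other blocks
have mass at most $\mu/100$. The clean indices meet at least $100$ residue
classes modulo $128$. So for some clean $j$, the fixed coordinates of $w_j$
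have mass at most $\mu/100$.

Apply Lemma~\ref{lem:test} to $(0,j)$, $\xi$ and $F$. By (a),
$\ip{u}{x^+}\ge\mu/10-\mu/50>\eps$. Together with (b), this gives
\[
\ell_c(x^+)-\ell_{a_0}(x^+)>\ip{u}{x^+}>\eps
\ge\ell_{b_j}(x^+)-\ell_{a_0}(x^+).
\]
So $c$ is strictly closer to $x^+$ than $b_j$ is. By (c) and the choice of
$j$, however, $b_j$ is the nearest anchor. This contradiction completes the
proof.
\end{proof}

\section{Modifications without common denominators}\label{sec:upper}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $n\ge1$, and let $f:\cube\to\{0,1\}$ have a rational representation
with $m$ anchors and resolution $R$. Let $g$ differ from $f$ at $d\ge1$
inputs.
\begin{enumerate}[(i)]
\item If $d=1$, then $g$ has a representation with at most $m+3$ anchors
and resolution $O(mR+\log(n+1))$. If also $2m\le n$, then $m+1$ anchors
suffice.
\item If $d=1$, then $g$ has a representation with at most $16m+1$ anchors
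and resolution $O(R+\log(n+1))$.
\item For every $d$, the function $g$ has a representation with at most
$ndm+d$ anchors and resolution $O(R+\log(n+1))$.
\end{enumerate}
\end{theorem}

The anchor $a_0$ above lies beyond the changed vertex in every coordinate.
Each of the three constructions first removes this obstacle. Call a point
$a$ \emph{inward} at the input $y$ if $(1-2y_l)(a_l-y_l)>0$ for some $l$.

\begin{lemma}[One additional anchor]\label{lem:inward}
If $a$ has resolution at most $R$ and is inward at $y$, there is a point
$c$ of resolution $O(R+\log(n+1))$ such that $\ell_c(y)>\ell_a(y)$ and
$\ell_c(x)<\ell_a(x)$ for all inputs $x\ne y$.
\end{lemma}

\begin{proof}
Reflecting coordinates, which adds at most one to $R$, we may assume that
$y=0^n$ and $a_l\ge2^{-R}$. Let $w_l=1$, and let the other entries of $w$
equal $\kappa=2^{-2R-1}/n$. Then $\ip{w}{a}\ge2^{-R-1}\ge\kappa$ and
$1\le\norm{w}^2\le2$. For $c=a-\tau w$,
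\[
\ell_c(x)-\ell_a(x)=\tau\bigl(\ip{w}{a}-\tfrac\tau2\norm{w}^2-\ip{w}{x}\bigr).
\]
As $\ip{w}{x}\ge\kappa$ for $x\ne0^n$, it suffices to have $\tau>0$ and
$0<\ip{w}{a}-\frac\tau2\norm{w}^2<\kappa$. This holds on a subinterval of
$(0,2^{R+2})$ of length at least $\kappa$. That interval contains a dyadic
number of resolution $O(R+\log(n+1))$.
\end{proof}

Suppose a set of anchors classifies the unchanged inputs correctly, and
every changed input $y$ has a nearest anchor that is inward at $y$. For
each $y$, add the point given by the lemma, with label $g(y)$. It wins at
$y$ and loses to an old anchor everywhere else, so the result represents
$g$. If two anchors constructed below coincide, we keep either one. This is
harmless, because opposite labels never tie for nearest at an unchanged
input.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) If $2m>n$, use the bound $O(nR+\log(n+1))$ with $m+3$ anchors
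from~\cite[Corollary~15]{Redina}. Otherwise consider the $m$ equations
$\ip{a}{v}=0$, one for each anchor, with $v$ supported on the first $2m$
coordinates. Clearing denominators gives integer coefficients bounded by
$H=2^{(2m+1)R}$. By Siegel's lemma~\cite[Lemma~2.9.1]{BG}, such a system
has a nonzero integer solution with entries bounded by $2mH$. Translating
all anchors by a multiple of $v$ changes all squared distances from a given
input by the same amount, so it preserves $f$. One of the translations by
$\pm2^{R+1}v$ makes every anchor inward at the changed input. The
translated anchors have resolution $O(mR)$, and Lemma~\ref{lem:inward}
applies.

(ii) For $n<4$, use~\cite[Corollary~15]{Redina} again. Otherwise assume
that the changed input is $0^n$. Fix $o\in\R^4$ with $o_1<0$ that lies on
no line through two points of $\{0,1\}^4$. For $\sigma\in\{0,1\}^4$, put
\[
e_\sigma=\frac{\sigma-o}{\norm{\sigma-o}},\qquad q_\sigma=o+Ke_\sigma,\qquad
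r_\sigma=\lfloor\norm{\sigma-q_\sigma}^2\rfloor,
\]
where $K=C'n4^R$ for a large constant $C'$. We have
$\norm{\sigma-q_\tau}=K-\ip{\sigma-o}{e_\tau}+O(1/K)$, and the unit vectors
$e_\tau$ are distinct. So there is a constant $\kappa>0$, independent of
the large constant $C'$, with
\[
\norm{\sigma-q_\tau}\ge\norm{\sigma-q_\sigma}+3\kappa\qquad(\tau\ne\sigma).
\]

Write an anchor as $a=(a',a'')$ with $a'\in\Q^4$. Consider the sphere in
$\R^4$ with center $\sigma$ and squared radius
$r_\sigma+\norm{a'-\sigma}^2$. It passes within $O(4^R/K)\le\kappa/2$ of
$q_\sigma$. By Lagrange's four-square theorem, it contains a rational point
of resolution $O(\log K)$. A reflection in a hyperplane through $\sigma$
takes this point to the point of the sphere nearest to $q_\sigma$. Rounding
the unit normal to $O(\log K)$ binary digits makes the reflection rational
and moves the image by at most $\kappa/2$. The sphere therefore contains a
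point $a^\sigma$ of resolution $O(\log K)$ within $\kappa$ of $q_\sigma$.

Replace each $a$ by the sixteen anchors $(a^\sigma,a'')$, with the label of
$a$. Let $x$ begin with $\sigma$. Its squared distance to $(a^\sigma,a'')$
is $r_\sigma+\norm{x-a}^2\le r_\sigma+n4^R$. Its squared distance to any
copy with $\tau\ne\sigma$ is at least
$(\norm{\sigma-q_\sigma}+2\kappa)^2\ge r_\sigma+2\kappa K$, which is
larger. Hence the new anchors represent $f$. Those nearest to $0^n$ are
copies with $\sigma=0^4$. Their first coordinate is positive, since $o_1<0$
and $K$ is large. Apply Lemma~\ref{lem:inward}.

(iii) If every input is changed, exchange the labels. Otherwise, for each
unchanged input, take its shortest prefix that is not a prefix of a changed
input. There are at most $nd$ such prefixes $\pi$, and their subcubes cover
exactly the unchanged inputs. Replace each anchor $a$ by copies $a^\pi$
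with the same label. For a coordinate $l$ fixed by $\pi$, put
$a^\pi_l=-|a_l|$ if $\pi_l=0$, and $a^\pi_l=1+|a_l-1|$ if $\pi_l=1$. Keep
the other coordinates.

Compared with $a$, the copy $a^\pi$ is equally far from every input with
prefix $\pi$, and no closer to any other input. So the unchanged inputs
keep their labels. A changed input $y$ disagrees with every $\pi$ in some
coordinate, and that coordinate makes $a^\pi$ inward at $y$. Apply
Lemma~\ref{lem:inward}.
\end{proof}

\section{Consequences and further questions}\label{sec:further}

\begin{corollary}[The denominator term is necessary]
For all large $n$ there is a representation $A$ on $\cube$ with
$m=\Theta(n^{1/9})$ anchors, resolution $O(\log n)$ and $\Delta(A)=O(n)$,
such that after one change every rational representation with at most $m+3$
anchors has resolution $\Omega(n^{1/9})$. In particular, $\Delta(A)$ cannot
be replaced in~\cite[Theorem~14]{Redina} by $\Delta(A)^{o(1)}$ or by a
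polynomial in $R$ and $\log n$, even if no common output denominator is
required.
\end{corollary}

\begin{proof}
Take the largest admissible $m$ in Theorem~\ref{thm:lower}. Each anchor has
a common denominator equal to $80Gm$ times a product of at most $r$ primes
below $2^{L+1}$. This number has $O(n)$ bits.
\end{proof}

At the level of polynomial size, no assumption on denominators is needed.
The following is the analogue of~\cite[Corollary~20]{Redina} for
logarithmic resolution.

\begin{corollary}[Stability of logarithmic resolution]
Suppose $f_n,g_n:\cube\to\{0,1\}$ differ at polynomially many inputs. Then
$(f_n)$ has representations of polynomial size and resolution $O(\log n)$
if and only if $(g_n)$ does.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper}(iii) in both directions.
\end{proof}

We have not shown that the dependence on $\Delta(A)$ must be linear. Our
examples have $\Delta(A)=\Theta(n)$ and force at most order $n^{1/9}$ bits
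by the present proof; we did not optimize this exponent. By
Theorem~\ref{thm:upper}(i), forcing $\Omega(n)$ bits from logarithmic
resolution would take $\Omega(n/\log n)$ anchors. It also remains to close
the logarithmic gap between $\Omega(m)$ and $O(m\log n)$, and to find the
size factor, between $1.001$ and $16$, at which the loss of precision
disappears.

\appendix
\section{Proof of the arithmetic lemma}\label{app:arith}

Write $\mathrm e(\theta)=\exp(2\pi\mathrm i\theta)$. We use two classical
estimates.

\paragraph{Weyl's inequality.}
There is an absolute constant $\lambda\ge1$ with the following property. If
$0<\delta<1/2$ and
$\bigl|\frac1p\sum_{\nu=1}^p\mathrm e(\theta_2\nu^2+\theta_1\nu)\bigr|\ge\delta$,
then there is an integer $1\le q\le\delta^{-\lambda}$ such that $q\theta_s$
is within $\delta^{-\lambda}p^{-s}$ of an integer for $s=1,2$. This is the
quadratic case of~\cite[Proposition~4.3]{GT}. Passing from the binomial
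basis used there to monomials only changes $\lambda$.

\paragraph{Esseen's inequality~\cite{Esseen}.}
For every real random variable $\Psi$ and every $h>0$,
\[
\sup_\tau\Pr\bigl[|\Psi-\tau|\le h\bigr]
=O\Bigl(h\int_{-1/h}^{1/h}\bigl|\mathbb E\,\mathrm e(\theta\Psi)\bigr|\,d\theta\Bigr).
\]

Let $\mathcal P$ be the set of primes between $2^L$ and $2^{L+1}$. By
Chebyshev's estimate, $|\mathcal P|\ge n^{2\lambda+7}$.

\begin{lemma}[One random coordinate]\label{lem:weyl}
Let $p$ be uniform in $\mathcal P$ and $\nu$ uniform in $[p]$. If one of
the reals $\kappa,\eta$ has absolute value in $(n^\lambda,2^{n^2}]$, then
\[
\mathbb E_p\,\bigl|\mathbb E_\nu\,\mathrm e\bigl(\kappa(\nu/p)^2+\eta\nu/p\bigr)\bigr|\le2/n .
\]
\end{lemma}

\begin{proof}
Suppose the inner average exceeds $1/n$ in absolute value. By Weyl's
inequality, for some $q\le n^\lambda$, both $q\kappa$ and $q\eta$ are
within $n^\lambda$ of multiples of $p$. For the coefficient in the
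hypothesis, this multiple is nonzero. So $p$ divides one of at most
$3n^{2\lambda}$ fixed nonzero integers, each at most $2^{2n^2}$ in absolute
value. There are at most $6n^{2\lambda+2}\le|\mathcal P|/n$ such primes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
We show that the three properties hold together with probability $1-o(1)$.
Property (a) fails with probability at most $kr^2/|\mathcal P|=o(1)$.

For (b), let $p$ be the prime of $w_j$ in the first block. Write the
entries of $w_j$ in that block, outside $S_j$, as $\gamma\nu_l/p$.
Conditioning on all but one random coordinate shows that $p$ divides
$\sum_l\nu_l^2$ with probability at most $2/2^L$. So with probability
$1-o(1)$ this happens for no $j$. Then, given (a), $V_{ij}(x)$ is the sum
of $-\gamma^2\sum_l\nu_l^2/(2p^2)$ and of fractions whose denominators are
not divisible by $p^2$. Its $p$-adic valuation is $-2$, so it is nonzero.

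For (c), put $\rho_1=c_1m\ge\log n$ and fix $(v,t)\ne(0,1)$ of resolution
at most $\rho_1$, with $t>0$. The variable $\Psi_j$ is a sum of independent
contributions of the blocks. A random coordinate $l$ contributes
\[
\kappa(\nu/p)^2+\eta_l\nu/p,\qquad
\kappa=\tfrac12(t^2-t)\gamma^2,\quad\eta_l=t\gamma v_l .
\]
Call a block \emph{active} for $j$ if it contains a random coordinate of
$w_j$ with $(\kappa,\eta_l)\ne(0,0)$.

If $t\ne1$, put $\sigma=r$; every block is then active for every $j$. If
$t=1$, let $\sigma\ge1$ be the number of blocks on which $v$ is nonzero,
and choose a nonzero coordinate of $v$ in each. A coordinate is fixed only
for indices in a single residue class modulo $128$. So in either case, for
all $j$ outside one residue class, at least $\sigma/2$ blocks are active.

Consider such a $j$. The nonzero coefficients $\kappa,\eta_l$ have
resolution $O(\rho_1)$. Hence there is an absolute constant $C_2$ such that
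Lemma~\ref{lem:weyl} applies to $(\theta\kappa,\theta\eta_l)$ whenever
$2^{C_2\rho_1}\le|\theta|\le n^r$ and $(\kappa,\eta_l)\ne(0,0)$. Given the
prime of a block, its coordinates are independent. So the characteristic
function of each active block has modulus at most $2/n$ in this range. As
$\rho_1,\sigma\le r$ and $n$ is large, Esseen's inequality gives
\[
\sup_\tau\Pr\bigl[|\Psi_j-\tau|\le n^{-r}\bigr]
=O\bigl(2^{C_2\rho_1}n^{-r}+(2/n)^{\sigma/2}\bigr)\le n^{-\sigma/4}.
\]

Fix a set of $\lceil k/2\rceil$ indices, and condition on the vector $w_j$
for the first of them. The last bound applies independently to at least
$k/4$ of the others. Thus all their values $\Psi_j$ lie in one interval of
length $n^{-r}$ with probability at most $n^{-\sigma k/16}$.

There are at most $2^k$ sets of indices. For a given $\sigma$, the vector
$v$ is supported on at most $\sigma$ blocks, each with fewer than $2G$
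coordinates. So there are $2^{O(G\rho_1\sigma)}=n^{O(c_1k\sigma)}$ choices
of $(v,t)$. This is at most $n^{\sigma k/32}$ when $c_1$ is a sufficiently
small absolute constant. Property (c) therefore fails with probability at
most $2^k\sum_{\sigma\ge1}n^{-\sigma k/32}=o(1)$.
\end{proof}

\begin{thebibliography}{10}
\bibitem{Anthony} M.~Anthony.
Counting and covering in nearest-neighbour representations of Boolean
functions. arXiv:2609.23094, 2026.

\bibitem{BG} E.~Bombieri and W.~Gubler.
\emph{Heights in Diophantine Geometry}. Cambridge University Press, 2006.

\bibitem{DPR} M.~DiCicco, V.~Podolskii, and D.~Reichman.
Nearest neighbor complexity and Boolean circuits. In \emph{ITCS 2025},
LIPIcs 325, article 42. arXiv:2402.06740.

\bibitem{Esseen} C.-G.~Esseen.
On the Kolmogorov--Rogozin inequality for the concentration function.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 5:210--216, 1966.

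\bibitem{GHR} M.~Goldmann, J.~H{\aa}stad, and A.~Razborov.
Majority gates vs.\ general weighted threshold gates.
\emph{Computational Complexity}, 2:277--300, 1992.

\bibitem{GT} B.~Green and T.~Tao.
The quantitative behaviour of polynomial orbits on nilmanifolds.
\emph{Annals of Mathematics}, 175:465--540, 2012.

\bibitem{HLT} P.~Hajnal, Z.~Liu, and G.~Tur\'an.
Nearest neighbor representations of Boolean functions.
\emph{Information and Computation}, 285:104879, 2022.

\bibitem{KSB23} K.~M.~Kilic, J.~Sima, and J.~Bruck.
On the information capacity of nearest neighbor representations.
In \emph{ISIT 2023}, pages 1663--1668.

\bibitem{KSB24} K.~M.~Kilic, J.~Sima, and J.~Bruck.
Nearest neighbor representations of neurons. arXiv:2402.08748, 2024.

\bibitem{Redina} L.~Redina.
Local modifications of nearest-neighbor and min-plus representations.
arXiv:2611.13787, 2026.
\end{thebibliography}
\end{document}
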